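# Fine-Tuning Must Reach the Shifted Layer, and Few Labels Suffice to Find It

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2023) observed that the best layer to fine-tune depends on where a distribution shift enters the model. We prove a general form of this observation for nonlinear networks of any fixed depth, with arbitrary norm-bounded pre-trained weights subject to a small random perturbation. If one weight matrix undergoes a random shift and is left frozen, a constant fraction of the resulting loss survives every norm-bounded retraining of all other parameters. The constant is independent of the width $d$. The same holds if the shifted matrix may be updated on 99% of its entries, or with rank $0.99d$. We also give a score that locates a mean-preserving shift of strength $\tau$ from $O(\sqrt d/\tau^2)$ noisy labels, without any fine-tuning run. This is optimal for small shifts, whereas repairing the shift takes $\Omega(d^2/\tau^2)$ labels.

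## 1 Introduction

A network that meets a distribution shift is often adapted by fine-tuning some of its layers. Lee et al. (2023) showed experimentally that the right choice follows the shift: early layers for corrupted inputs, middle layers for changed features, and late layers for changed labels. They called this practice *surgical fine-tuning*. In their most controlled experiment, they added noise to one block of a trained network, and tuning that block worked better than tuning any other.

It is not clear why this should happen. The other layers hold many more parameters than the damaged one, and in a well-conditioned linear network any of them can undo the damage. Lee et al. constructed two-layer examples in which the wrong layer fails. They left open when a shift calls for a particular layer, and whether that layer can be found reliably without trying each one.

We address both questions for deep nonlinear networks.

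- **No other layer can do the repair** (Theorem 1). The result is global: the other layers may move far from their pre-trained values, using unlimited data and computation.
- **The reason is rigidity** (Theorem 2). A network with $P$ weights is determined by an $\varepsilon$-approximation of its function, to accuracy $\varepsilon$, up to $e^{O(P)}$ possibilities. This count does not grow as $\varepsilon$ shrinks.
- **The shifted layer is cheap to find** (Theorem 3). The number of labels needed scales as the fourth root of the number of weights in a layer.

## 2 Setting: Smoothed Networks and Localized Shifts

**Networks.** Fix a depth $L\ge2$ and skip coefficients $\nu_\ell\in\{0,1\}$ with $\nu_1=0$. For $h_0=x\in\mathbb R^d$, set
$$z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell)+\nu_\ell h_{\ell-1},\qquad f_\theta=a\cdot h_L+b_{L+1},$$
where $W_\ell\in\mathbb R^{d\times d}$. Let $P=Ld^2$. Let $\mathcal N(K)$ be the set of networks with operator norms $\|W_\ell\|\le K$, head $|a|\le K$, and biases $|b_\ell|\le K\sqrt d$.

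The activation $\sigma$ is $C^2$ and not affine, and $\sigma',\sigma''$ are bounded. We assume that $\sigma'>0$ everywhere or that $\liminf_{t\to\infty}\sigma'(t)>0$. Examples are tanh, sigmoid, softplus, GELU and SiLU.

**Inputs.** Fix $R\ge1$. The input satisfies the Poincaré inequality $\operatorname{Var}u(x)\le R\,E_x|\nabla u|^2$, with $E_x|x|^2\le Rd$ and $\det\operatorname{Cov}(x)\ge R^{-d}$. This includes Lipschitz images of a Gaussian that meet the two moment conditions. We write $E_x$ and $\|\cdot\|_p$ for averages and $L^p$ norms over the input, and $\mathbb E$ for the average over everything.

**Pre-trained weights.** Some networks have redundant layers, so we use smoothed analysis (Spielman and Teng, 2004). Fix $\rho\in(0,1]$, however small, and take *any* $\bar\theta\in\mathcal N(R)$. The *smoothed network* $\theta$ has
$$W_\ell=\bar W_\ell+\rho G_\ell/\sqrt d,\qquad b_\ell=\bar b_\ell+\rho g_\ell\quad(\ell\le L),\qquad a=\bar a+\rho g_a/\sqrt d,$$
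with independent standard Gaussian entries, and $b_{L+1}=\bar b_{L+1}$.

**Shifts.** Let $Z$ be a standard Gaussian $d\times d$ matrix independent of $\theta$, and let $\tau\in(0,1]$.

- **Hidden shift in layer $\ell$.** The target labels are $f_\theta(x)$. The source network agrees with $\theta$ except that $W^{\rm src}_\ell=W_\ell+\Delta+\tau Z\Pi/\sqrt d$. Here $\Delta$ is any matrix, $\Pi$ is the identity or the orthogonal projection onto a hyperplane, and both may depend on $\theta$. The target loss is $L_{\rm trg}(\theta')=\|f_{\theta'}-f_\theta\|_2^2$. This models the noise experiment of Lee et al.
- **Input shift.** The source network is $\theta$. Target examples are $(Ax,f_\theta(x))$, where $A=A_0+\tau Z/\sqrt d$ and $A_0$ is fixed with $\|A_0\|\le R$. The target loss is $L_{\rm trg}(\theta')=E_x(f_{\theta'}(Ax)-f_\theta(x))^2$. This is their linear corruption model with a random component.

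Constants $c,C$ may depend on $\sigma,L,R,\rho$ and on the parameters $K,\alpha,\gamma,\eta$ below. They never depend on $d,\tau,\varepsilon,\bar\theta$ or the input law.

## 3 Analysis of Layer Choice in Deep Networks

### 3.1 Can Other Layers Repair the Shift?

Tuning the shifted layer alone achieves zero loss: restore $W_\ell$, or replace $W_1$ by $W_1A^{-1}$. Our main result is that nothing substantially short of a full update of this layer comes close.

**Theorem 1.** *Fix $\alpha,\gamma\in(0,1)$ and $K\ge1$. There is $c>0$ such that, for every $\tau\in(0,1]$ and all $d\ge d_0(\tau)$, each of the following holds with probability at least $1-\gamma$.*

*(a) Under a hidden shift in layer $\ell$, we have $L_{\rm trg}(\theta')\ge c\tau^2$ for every $\theta'\in\mathcal N(K)$ whose update $W'_\ell-W_\ell^{\rm src}$ has at least $\alpha d^2$ zero entries or has rank at most $(1-\alpha)d$.*

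*(b) Under an input shift, we have $L_{\rm trg}(\theta')\ge c\tau^2$ for every $\theta'\in\mathcal N(K)$ with $\operatorname{rank}(W_1'-W_1)\le(1-\alpha)d$.*

In particular, every choice of layers that omits the shifted one fails. The order $\tau^2$ is sharp. For a hidden shift with $\|\Delta\|\le R\tau$, adjusting only the biases gives loss at most $C\tau^2$ with high probability (Lemma 7). So retraining all other layers improves on bias correction by at most a constant factor. The proof is in Appendix A.4.

### 3.2 Rigidity: Why the Other Layers Cannot Compensate

Covering all possible weights to accuracy $\varepsilon$ takes about $\varepsilon^{-P}$ points. Far fewer are needed to cover the weights that fit the target.

**Theorem 2.** *Fix $K\ge1$. For every $\varepsilon\in(0,1]$ and $d\ge d_0(\varepsilon)$, there is a finite nonempty list $\Lambda(\theta)$ of networks with $\mathbb E\log|\Lambda(\theta)|\le CP$ and the following property. If $\theta'\in\mathcal N(K)$ and $\|f_{\theta'}-f_\theta\|_2\le\varepsilon$, then some $\hat\theta\in\Lambda(\theta)$ has $\max_\ell\|W_\ell'-\hat W_\ell\|\le\varepsilon$.*

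Intuitively, a frozen shifted matrix lies within $\varepsilon$ of a given candidate with probability about $(C\varepsilon/\tau)^{d^2}$. When $\varepsilon/\tau$ is a small constant, it therefore misses the whole list.

Theorem 2 comes from a local statement. Write $\delta_\ell=\partial f_\theta/\partial z_\ell$ and $\beta_\ell=\sqrt d\,\delta_\ell$. Let $\phi=(\beta_\ell\otimes h_{\ell-1})_{\ell\le L}\in\mathbb R^P$ be the rescaled weight gradient, and let $F=E_x[\phi\phi^\top]$ be the Fisher matrix. Let $N(t)$ count its eigenvalues below $t$.

**Proposition 1.** *There is $C$ such that, for every $\lambda\in(0,1)$ and $d\ge d_0(\lambda)$,*
$$\mathbb E\int_\lambda^1N(t)\,\frac{dt}t\le CP.$$

Thus almost every direction in weight space changes the function at a constant rate, including directions that mix layers. Intuitively, each nonlinear layer creates features that earlier layers lack, and products of these features detect changes in the weights. We pass from Proposition 1 to Theorem 2 by summing, over all scales, the information that the function carries about the weights. The proofs are in Appendices A.2 and A.3.

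## 4 Automatically Locating the Shifted Layers

Now let the source be the smoothed network $\theta$, and allow several layers to shift. Let $\Pi_\ell=I-e_\ell e_\ell^\top$, where $e_\ell$ is a unit vector with $E_xh_\ell\in\mathbb Re_\ell$. Put $h_\ell^\perp=\Pi_\ell h_\ell$, which has mean zero. The target network replaces each $G_\ell$ by
$$G_\ell(I-\Pi_{\ell-1})+(\cos\tau_\ell\,G_\ell+\sin\tau_\ell\,Z_\ell)\,\Pi_{\ell-1},$$
with independent standard Gaussian $Z_\ell$ and unknown $\tau_\ell\ge0$. Let $\tau=\max_\ell\tau_\ell>0$. This shift preserves each layer's response to its mean source input. If only one layer shifts, source and target are exchangeable, so Theorem 1 applies with strength $\rho\sin\tau$.

We observe $n$ independent pairs $(x_i,y_i)$ with $y_i=f_{\rm trg}(x_i)+N(0,1)$.

**The score.** Let $H\in\mathbb R^{Ld}$ be the centered vector of source features $(h_0,\dots,h_{L-1})$, and let $\Sigma$ be its covariance. We treat the feature means, $\Sigma$ and $E_x\delta_\ell$ as known, since they involve no labels. Set
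$$\xi_i=\sqrt{\pi/2}\,\operatorname{sign}(y_i-f_\theta(x_i))\,(\Sigma+\lambda I)^{-1}H(x_i),\qquad S_\ell=\frac{\sum_{i\ne j}\xi_{i,\ell}\cdot\xi_{j,\ell}}{n(n-1)\,|E_x\delta_\ell|^2},$$
where $\xi_{i,\ell}$ is the block belonging to $h_{\ell-1}$.

**Theorem 3.** *Fix $\eta,\gamma\in(0,1)$. There are $\lambda,\tau_0,C_0,c>0$ and $d_0$ such that the following hold for all $\tau\le\tau_0$ and $d\ge d_0$.*

*(a) If $n\ge C_0\sqrt d/\tau^2$, then with probability at least $1-\gamma$, $|S_\ell-\rho^2\tau_\ell^2|\le\eta\rho^2\tau^2$ for every $\ell$.*

*(b) If $n\le c\min(\sqrt d/\tau^2,\tau^{-4})$, then the joint law of the source network and the data is within total variation distance $1/10$ of its law under no shift.*

*(c) If $n\le cd^2/\tau^2$, then every predictor $\hat f$ built from the data, the source network and $(\tau_\ell)$ has $\mathbb E\|\hat f-f_{\rm trg}\|_2^2\ge c\tau^2$.*

For a shift in one layer and $\eta<1/2$, the largest score identifies that layer. By (b), the sample size is optimal when $\tau\le d^{-1/4}$. By (c), selection uses a vanishing fraction of the labels that any accurate repair needs. The proof is in Appendix A.5.

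## 5 Related Work

**Partial fine-tuning.** Royer and Lampert (2020) and Lee et al. (2023) found that the best layer to tune varies with the shift. Kumar et al. (2022) analyze two-layer linear networks, and Bindra and Panwar (2026) determine which layers adapt in deep linear networks. Zeng and Lee (2024) show that low-rank updates can represent smaller target networks, and that tuning the final layers can fail to match a target exactly. Theorem 1 gives a width-independent gap, for any position of the frozen layer.

**Identifiability.** Fefferman (1994) and Vlačić and Bölcskei (2021) show that generic tanh networks are determined by their exact function, up to symmetries. Grohs and Trödler (2026) prove that the parameter derivatives of regular tanh networks are linearly independent, and obtain stability constants by compactness. These results identify the weights uniquely, which Theorem 2 does not. However, they allow the gap in Theorem 1 to vanish with the width. Ou and Bölcskei (2024) determine the metric entropy of ReLU classes up to constant factors. Our argument needs the exact coefficient of $\log(1/\varepsilon)$.

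**Fisher matrices.** Pennington and Worah (2018), Karakida et al. (2019) and Amari et al. (2019) study Fisher matrices of purely random networks. Identity (8) below is a form of the cumulant expansion with which Martens and Grosse (2015) motivate Kronecker factorization. Lemma 1 uses the known technique of iterating a Poincaré inequality (see Adamczak and Wolff, 2015). The dimension argument in Lemma 3 follows lower bounds for random features (Yehudai and Shamir, 2019).

**Layer selection.** Lee et al. select layers by relative gradient norm, without a guarantee. Evci et al. (2022) fit linear probes to the features of all layers together. Our score estimates the block norms of such a probe. The idea of estimating a regression norm from about $\sqrt d$ samples by a U-statistic is known (Ingster et al., 2010; Kong and Valiant, 2018). What we add is that these block norms reveal the location of the shift.

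## 6 Discussion

In smoothed nonlinear networks, a random shift can be repaired only in the layer where it occurs. For mean-preserving shifts, that layer can be found with far fewer labels than the repair requires.

The results have limits. The constants deteriorate with depth, and we have not optimized them. The shift must have a high-dimensional random component, so fixed corruptions and shifts confined to the head are not covered. ReLU is excluded by our smoothness assumption. Finally, we do not analyze training dynamics, so we do not show that gradient descent on the shifted layer generalizes better than gradient descent on all layers.

## A Appendix

### A.1 Preliminaries

"Whp" means with probability tending to one as $d\to\infty$, uniformly in $\bar\theta$ and the input law. A tilde denotes centering over $x$, and $s_\ell=\sigma'(z_\ell)$. Applying the Poincaré inequality to $|\tilde u|^{p/2}$ and inducting gives
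$$\|\tilde u\|_p\le C_p\big\||\nabla u|\big\|_p\qquad(p\ge2).\tag{1}$$

**Derivative bounds.** Let $\theta\in\mathcal N(K)$. With constants polynomial in $K$, the maps $z_\ell,h_\ell,s_\ell$ are $C$-Lipschitz in $x$, $|h_\ell|\le C(\sqrt d+|x|)$, and $|\delta_\ell|\le C$. The Hessian of $f$ with respect to additive perturbations of the $z_\ell$ and $h_\ell$ is
$$\sum_mJ_m^\top\operatorname{diag}\big(\sigma''(z_m)\odot\partial f/\partial h_m\big)J_m,\tag{2}$$
where $J_m$ is the Jacobian of $z_m$. Since $\|J_m\|\le C$ and $|\partial f/\partial h_m|\le C$, its *Frobenius* norm is at most $C$.

Let $g\in\mathbb R^P$ list the entries of $G_1,\dots,G_L$, and let $\omega$ be the remaining smoothing noise. Then $\nabla_gf=(\rho/d)\phi$. Up to the factor $\rho^2/d$, block $(k,\ell)$ of $\nabla_g^2f$ is a block of (2) tensored with $h_{k-1}h_{\ell-1}^\top$, plus $\delta_\ell\otimes(\partial h_{\ell-1}/\partial z_k)\otimes h_{k-1}$ when $k<\ell$. The least $K$ with $\theta\in\mathcal N(K)$ has bounded moments, and exceeds $R+3$ with probability at most $Ce^{-cd}$. Hence
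$$\mathbb E|\nabla_gf|^4+\mathbb E\|\nabla_g^2f\|_F^2\le C.\tag{3}$$

**Regular matrices.** Call an $n\times n$ matrix $M$ *regular* if $|\det M|\ge c^n$ and $\|M\|_F^2\le Cn$. Its singular values $\varsigma_i$ then satisfy
$$\sum_i\log_+(1/\varsigma_i)=-\log|\det M|+\sum_i\log_+\varsigma_i\le Cn.\tag{4}$$
For any fixed $d\times d$ matrix $A$, a standard Gaussian vector $\zeta$ and a standard Gaussian matrix $G$,
$$\mathbb E|\det(A+\operatorname{diag}\zeta)|^{-1/2}\le C^d,\qquad\mathbb E|\det(A+G/\sqrt d)|^{-1/2}\le C^d.\tag{5}$$
The first determinant is affine in $\zeta_d$, with slope the leading principal minor. Since $\sup_t\mathbb E|\zeta_d+t|^{-1/2}<\infty$, the bound follows by induction. The second is, up to sign, the product of the distances of each row from the span of the earlier rows. The $j$th distance from the end has conditional moment of order $-1/2$ at most $C(d/j)^{1/4}$.

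**Lemma 1.** *Let $u,v,w$ be centered $C$-Lipschitz vector functions of $x$. Define $[u_iv_j]=u_iv_j-E_xu_iv_j$ and*
$$[u_iv_jw_k]=[u_iv_j]w_k-u_iE_xv_jw_k-v_jE_xu_iw_k-E_xu_iv_jw_k.$$
*If $(T_a)$ is any of the families $(u_i)$, $([u_iv_j])$, $([u_iv_jw_k])$, then $\sum_a(E_xT_aY)^2\le C\|Y\|_2^2$ for every $Y\in L^2$.*

*Proof.* By duality it suffices to show $\|\sum_ac_aT_a\|_2\le C|c|$. Each family is centered. The gradient of such a sum is a sum of at most three terms. Each term is the transposed Jacobian of $u$, $v$ or $w$, applied to a vector of sums of the same type and one lower degree. For example,
$$\nabla[u_iv_jw_k]=[v_jw_k]\nabla u_i+[u_iw_k]\nabla v_j+[u_iv_j]\nabla w_k.$$
Apply the Poincaré inequality and induct on the degree. ∎

**Lemma 2.** *Let $v(x)\in\mathbb R^d$ be centered and $C$-Lipschitz, with $E_x|v|^2\ge cd$. Let $t(x)=\zeta\cdot v(x)/\sqrt d$ for standard Gaussian $\zeta$. Let $\Psi(x,t)$ be vector-valued and $C$-Lipschitz in $t$. Then*
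$$\Psi(x,t(x))=\Psi_0(x)+t(x)\Psi_1(x)+\Psi_2(x,\zeta),$$
*where $\Psi_0=E_\zeta\Psi$, $|\Psi_1|\le C$, and $\Psi_2(x,\cdot)$ is orthogonal to affine functions of $\zeta$. The kernel $k(x,x')=E_\zeta\,\Psi_2(x,\zeta)\cdot\Psi_2(x',\zeta)$ satisfies $E_{x,x'}k^2\le C/d^2$.*

*Proof.* Expand $\Psi$ in orthonormal Hermite polynomials of $\zeta\cdot v/|v|$, with coefficients $\alpha_j(x)$. The Lipschitz bound gives $\sum_{j\ge1}|\alpha_j|^2\le C|v|^2/d$. This bounds $\Psi_1=\alpha_1\sqrt d/|v|$, which we set to zero if $v=0$. With $v'=v(x')$, it also gives
$$|k|\le C\,\frac{|v||v'|}d\cos^2\angle(v,v').$$
By (1), $|v|^2$ and $|v'|^2$ exceed $c'd$ outside an event of probability $O(d^{-4})$. By Cauchy–Schwarz, that event contributes $O(d^{-2})$ to $E\,k^2$. Elsewhere $k^2\le C(v\cdot v')^4/d^4$, and (1) gives $E(v\cdot v')^4\le Cd^2$. ∎

### A.2 Proof of Proposition 1

For $n\times n$ matrices, write $M\approx M'$ if, whp, $M-M'$ is a matrix of rank $o(n)$ plus a matrix of squared Frobenius norm $o(n)$. Put $\lambda_d=d^{-1/3}$.

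**Lemma 3.** *Whp, for every $\ell$, we have $\operatorname{tr}\operatorname{Cov}(h_\ell)\ge cd$, and both $\operatorname{Cov}(h_0,\dots,h_\ell)+\lambda_dI$ and $\operatorname{Cov}(h_0,\dots,h_{\ell-1},s_\ell)+\lambda_dI$ have determinant at least $c^d$.*

*Proof.* We induct on $\ell$. The claims for $h_0$ follow from the input assumptions. Condition on the layers below $\ell$, on $b_\ell$, and on $G_\ell e_{\ell-1}$. Then
$$z_{\ell,i}=m_i(x)+\rho\,\zeta_i\cdot v(x)/\sqrt d,\qquad v=h_{\ell-1}^\perp,$$
with independent standard Gaussian $\zeta_i$. Whp $\sum_iE_xm_i^2\le Cd$, and by induction $v$ satisfies the hypotheses of Lemma 2.

**Each neuron adds a new direction.** Let $\chi$ be $\sigma$ or $\sigma'$. Neither is affine, since $\sigma'$ is bounded and nonconstant. Let $V_i\subset L^2$ be spanned by the constants, the coordinates of $h_0,\dots,h_{\ell-1}$, and $\chi(z_{\ell,j})$ for $j<i$. This space is independent of $\zeta_i$ and has dimension at most $Cd$. Let $D_i$ be the distance from $\chi(z_{\ell,i})$ to $V_i$.

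Apply Lemma 2 to $\chi(z_{\ell,i})$. Projection onto $V_i$ commutes with the Hermite decomposition in $\zeta_i$. Therefore
$$E_{\zeta_i}D_i^2\ge E_{\zeta_i}\operatorname{dist}(\Psi_2,V_i)^2\ge E_xk(x,x)-\sqrt{\dim V_i}\,(E\,k^2)^{1/2}\ge E_xk(x,x)-Cd^{-1/2}.$$
Here $k(x,x)$ is the squared error of the best affine fit to $\chi$ under $N(m_i(x),\rho^2|v(x)|^2/d)$. When $c\le|v|^2/d\le C$, this law has density at least $ce^{-Cm_i^2}$ on a fixed interval where $\chi$ is not affine. Jensen's inequality then gives
$$E_{\zeta_i}D_i^2\ge c\exp(-CE_xm_i^2)-Cd^{-1/2}.$$

**From distances to determinants.** Since $\|\operatorname{Cov}v\|\le C$, the function $D_i$ is $C/\sqrt d$-Lipschitz in $\zeta_i$. By Gaussian concentration, whp $D_i\ge(E_{\zeta_i}D_i^2)^{1/2}-d^{-1/4}$ for all $i$. Thus $D_i^2+\lambda_d\ge c\exp(-CE_xm_i^2)$, and $\prod_i(D_i^2+\lambda_d)\ge c^d$.

The last $d$ Cholesky pivots of the regularized covariance are at least $D_i^2+\lambda_d$. The skip connection does not affect this, because $h_{\ell-1,i}\in V_i$. The earlier pivots have product at least $c^d$ by induction. Finally, each pivot is at most the corresponding diagonal entry, so the AM–GM inequality gives the trace bound. ∎

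**Test vectors.** Let $Y$ be the centered vector $(h_0,\dots,h_{\ell-1},s_\ell)$, and let $\Sigma'=\operatorname{Cov}Y+\lambda_dI$. Choose $Q$ with $d$ orthonormal rows orthogonal to the first $\ell d$ columns of $\Sigma'$, so that $Q\Sigma'=[\,0\mid B_\ell\,]$. By interlacing, $|\det B_\ell|$ is at least the product of the $d$ smallest eigenvalues of $\Sigma'$. Since $\|\Sigma'\|\le C$, Lemma 3 shows that $B_\ell$ is regular.

Set $u_\ell=QY$. Construct $v_\ell$ and $B_\ell'$ in the same way from $(h_0,\dots,h_{\ell-1})$, with $h_{\ell-1}$ as the last block. Whp both vectors are centered and $C$-Lipschitz, and they depend only on the first $\ell$ layers. Up to errors of operator norm $\lambda_d$,
$$E_xu_\ell s_\ell^\top=B_\ell,\quad E_xv_\ell h_{\ell-1}^\top=B'_\ell,\quad E_xu_\ell h_k^\top=0\ \ (k<\ell),\quad E_xv_\ell h_k^\top=0\ \ (k<\ell-1).\tag{6}$$

**Lemma 4.** *For every $\ell$, whp $|E_x\delta_\ell|\ge c$, and $E_xu_\ell\beta_\ell^\top\approx M_\ell$ for a matrix $M_\ell$ that is regular whp.*

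*Proof.* We induct downward on $\ell$, and drop the index from $u,s,h,e,\Pi$. We will construct a triple $(A,w,\kappa)$ and a standard Gaussian vector $\zeta$ that is independent of the triple and the first $\ell$ layers jointly. Whp they will satisfy $\|A\|_F^2\le Cd$, $c\le\kappa\le C$, and
$$E_xu\beta_\ell^\top\approx A+\kappa\,(E_xus^\top)\operatorname{diag}\zeta,\qquad\big|E_x\beta_\ell-w-\kappa\,(E_xs)\odot\zeta\big|=o(\sqrt d).\tag{7}$$
For $\ell=L$ this is exact, because $\beta_L=s\odot(\sqrt d\,\bar a+\rho g_a)$. Now let $\ell<L$.

**Isolate one Gaussian direction.** Let $\mathcal F$ be generated by $G_{\ell+1}e$ and all parameters other than $G_{\ell+1}$. We work on the event that those parameters obey the bounds of $\mathcal N(R+3)$. Write $f=\Gamma(z_{\ell+1},h)$, where the second argument enters through the skip connection. The function $\Gamma$ is $\mathcal F$-measurable, and $\|\nabla^2\Gamma\|_F\le C$ by (2).

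Given $\mathcal F$, the random part of $z_{\ell+1}$ is $\rho G_{\ell+1}h^\perp/\sqrt d$. Let $\bar\delta=\mathbb E[E_x\delta_{\ell+1}\mid\mathcal F]$. The Gaussian Poincaré inequality and Lemma 1 give
$$\mathbb E\big[|E_x\delta_{\ell+1}-\bar\delta|^2\mid\mathcal F\big]\le\frac{\rho^2}d\sum_{i,j,k}\big(E_x\,h_j^\perp\,\partial_{z_i}\partial_{z_k}\Gamma\big)^2\le\frac Cd.$$
By induction, $|\bar\delta|\ge c$ whp. Put $\hat\delta=\bar\delta/|\bar\delta|$ and $\kappa=\rho|\bar\delta|$. Let $\zeta$ be $\Pi G_{\ell+1}^\top\hat\delta$ plus an independent standard Gaussian multiple of $e$. Then
$$W_{\ell+1}=W^\circ+\rho\,\hat\delta(\Pi\zeta)^\top/\sqrt d,$$
where $\zeta$ is standard Gaussian and independent of $(\mathcal F,W^\circ)$. Condition on $(\mathcal F,W^\circ)$. Whp $\|W^\circ\|\le C$.

With $t=\zeta\cdot h^\perp/\sqrt d$, we have $z_{\ell+1}=W^\circ h+b_{\ell+1}+\rho t\hat\delta$, and
$$\beta_\ell=\sqrt d\,\Psi(x,t)+q\,s\odot\Pi\zeta,\qquad\Psi=s\odot(W^{\circ\top}\nabla_z\Gamma+\nabla_h\Gamma),\qquad q=\rho\,\hat\delta\cdot\delta_{\ell+1}.$$

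**The first term hardly depends on $\zeta$.** The function $\Psi$ is bounded and $C$-Lipschitz in $t$. Apply Lemma 2, and set $A=\sqrt d\,E_xu\Psi_0^\top$ and $w=\sqrt d\,E_x\Psi_0$. Lemma 1 gives $\|A\|_F^2\le Cd$.

The matrix $E_x\,tu\Psi_1^\top$ equals the rank-one matrix $(E_xtu)(E_x\Psi_1)^\top$ plus a remainder. By Lemma 1, the remainder has expected squared Frobenius norm
$$\frac1d\sum_{i,j,k}\big(E_x[u_ih_j^\perp]\Psi_{1,k}\big)^2\le\frac Cd.$$
Also,
$$E_\zeta\|E_xu\Psi_2^\top\|_F^2=E_{x,x'}\,\big(u(x)\cdot u(x')\big)k(x,x')\le\|\operatorname{Cov}u\|_F\cdot\frac Cd\le\frac C{\sqrt d}.$$
Hence $\sqrt d\,E_xu\Psi^\top\approx A$. Similarly,
$$E_\zeta|E_x\Psi-E_x\Psi_0|^2=\frac1d\|E_x\Psi_1h^{\perp\top}\|_F^2+E\,k\le\frac Cd.$$

**The second term is nearly diagonal in $\zeta$.** The function $q$ is bounded, and $E_xq=\kappa+o(1)$ whp. By Lemma 1,
$$E_x\,qus^\top=(E_xq)\,E_xus^\top+(E_xqu)(E_xs)^\top+O(1),\qquad E_x\,qs=(E_xq)E_xs+O(1),$$
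with errors in Frobenius and Euclidean norm. Whp $\|\Pi\zeta\|_\infty+|\Pi\zeta-\zeta|\le\log d$ and $|\zeta|\le2\sqrt d$. This proves (7).

**Conclusion.** Take $M_\ell=A+\kappa B_\ell\operatorname{diag}\zeta$. By (6) and (7), $E_xu\beta_\ell^\top\approx M_\ell$. Factoring out $\kappa B_\ell$ and applying (5) with Markov's inequality shows that $M_\ell$ is regular whp.

Next, whp at least $cd$ coordinates satisfy $E_xs_i\ge c$. Indeed, whp half of the coordinates of $z_\ell-\rho g_\ell$ have second moment at most $C$, and this vector is independent of $g_\ell$. For such a coordinate, Chebyshev's inequality gives $E_xs_i\ge c$ if $|g_{\ell,i}|\le1$ (when $\sigma'>0$), or if $g_{\ell,i}$ exceeds a large constant (when $\liminf\sigma'>0$). These events are independent and have constant probability.

For each of these $cd$ coordinates, $|w_i+\kappa\zeta_iE_xs_i|\ge c$ with probability at least $1/2$, independently. By (7), $|E_x\beta_\ell|\ge c\sqrt d$ whp. ∎

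*Proof of Proposition 1.* Let $T\in\mathbb R^P$ have coordinates $[u_{\ell,i}v_{\ell,j}]$, and let $M=E_xT\phi^\top$. By Lemma 1, whp $M^\top M\preceq CF$. In particular $\|M\|_F^2\le C\operatorname{tr}F\le CP$.

Consider block $(\ell,k)$ of $M$, and write $u=u_\ell$, $v=v_\ell$, $\beta=\beta_k$, $h=h_{k-1}$. By the definition of the triple product, its entries are
$$\begin{aligned}E_x[u_iv_j]\beta_{i'}h_{j'}={}&(E_xu_i\beta_{i'})(E_xv_jh_{j'})+(E_xv_j\beta_{i'})(E_xu_ih_{j'})+E_x[u_iv_j\tilde h_{j'}]\beta_{i'}\\&+(E_xu_iv_j\tilde h_{j'})(E_x\beta_{i'})+(E_x[u_iv_j]\beta_{i'})(E_xh_{j'}).\end{aligned}\tag{8}$$
The last two terms each have rank at most $d$. By Lemma 1, the third has squared Frobenius norm at most $CE_x|\beta|^2\le Cd$, and so do $E_xu\beta^\top$ and $E_xv\beta^\top$. By (6), the second term has squared Frobenius norm $O(\lambda_d^2d^2)$ when $k\le\ell$, and so does the first when $k<\ell$.

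Therefore $M\approx M'$, where $M'$ is block upper triangular, agrees with $M$ above the diagonal, and has diagonal blocks $M_\ell\otimes B_\ell'$. Whp $M'$ is regular.

Fix $\lambda$. By Weyl's inequalities, whp and for all $t\ge\lambda$, $N(t)$ is at most $o(P)$ plus the number of singular values of $M'$ below $C\sqrt t$. Integrating and using (4) gives $\int_\lambda^1N(t)\,dt/t\le CP$. The exceptional event contributes $o(P)$ to the expectation, since $N\le P$. ∎

### A.3 Proof of Theorem 2

We write $f_g$ for the smoothed network, suppressing $\omega$. Define $\Phi_g:\mathbb R^P\to L^2$ by $\Phi_gw=w\cdot\phi$, so that $\Phi_g^*\Phi_g=F$.

**Lemma 5.** *Let $T$ be a symmetric matrix with $\|T\|\le\tau$, let $Z\in\mathbb R^P$ be an independent standard Gaussian, and let $g'=\cos(T)g+\sin(T)Z$. Then*
$$\mathbb E\|f_{g'}-f_g-(\rho/d)\Phi_gTZ\|_2^2\le C\tau^4,\qquad\mathbb E|\nabla_gf_{g'}-\nabla_gf_g|^2\le C\tau^2.$$
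*The matrix $T$ may depend on $\omega$ and on a fixed set of coordinates of $g$ on which it vanishes.*

*Proof.* Condition on $x$, $\omega$ and those coordinates. Put $g_t=\cos(tT)g+\sin(tT)Z$ and $Z_t=-\sin(tT)g+\cos(tT)Z$. The pair $(g_t,Z_t)$ has the law of $(g,Z)$, and
$$\frac{d^2}{dt^2}f_{g_t}=Z_t^\top T\nabla^2f\,TZ_t-g_t^\top T^2\nabla f.$$
Averaging the square over $Z_t$, and then using Gaussian integration by parts in $g_t$, gives
$$2\mathbb E\|T\nabla^2f\,T\|_F^2+\mathbb E\big(\operatorname{tr}(T^2\nabla^2f)-g^\top T^2\nabla f\big)^2=3\mathbb E\|T\nabla^2f\,T\|_F^2+\mathbb E|T^2\nabla f|^2.$$
Taylor's formula and (3) give the first bound. The second follows from $\frac d{dt}\nabla f_{g_t}=\nabla^2f\,TZ_t$ and (3). ∎

**Lemma 6.** *Let $Y$ be a random function taking finitely many values, with $\mathbb E\|Y-f_\theta\|_2^2\le\varepsilon^2$. For $d\ge d_0(\varepsilon)$, the mutual information satisfies $I(\theta;Y)\ge P\log(1/\varepsilon)-CP$.*

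*Proof.* We may assume $\varepsilon<1$. Let $Z$ be a standard Gaussian independent of everything else. Set $O_r=\cos r\,g+\sin r\,Z$ and $Z'_r=\sin r\,g-\cos r\,Z$. These are independent standard Gaussians, and $g=\cos r\,O_r+\sin r\,Z_r'$. Let $\mathcal E(r)\le P$ be the least mean squared error of estimating $Z'_r$ from $(O_r,\omega,Y)$.

**Sum information over scales.** Guo et al. (2005) show that, for a square-integrable vector $g$, the derivative of $I(g;\sqrt s\,g+Z)$ in $s$ is half the least mean squared error of estimating $g$ from $\sqrt s\,g+Z$. Apply this with $s=\cot^2r$, once given $\omega$ and once given $(\omega,Y)$. The two errors are $P\sin^2r$ and $\mathcal E(r)\sin^2r$. With data processing, this gives
$$I(\theta;Y)\ge I(O_\varepsilon;Y\mid\omega)=I(O_\varepsilon;g\mid\omega)-I(O_\varepsilon;g\mid\omega,Y)=\int_\varepsilon^{\pi/2}(P-\mathcal E(r))\cot r\,dr.$$

**Each scale is nearly linear.** Let $r\in[\varepsilon,1]$ and $t=\max(r,\varepsilon/r)$. By Lemma 5 at the base point $O_r$, the function $X=\frac d{\rho r}(Y-f_{O_r})$ satisfies
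$$\mathbb E\|X-\Phi_{O_r}Z_r'\|_2^2\le CPt^2.$$
Estimate $Z'_r$ by $F^{-1}\mathbf 1_{F\ge t}\Phi^*X$, with $F$ and $\Phi$ evaluated at $O_r$. The operator applied to $X$ has norm at most $t^{-1/2}$. Since $Z_r'$ is independent of $(O_r,\omega)$, the discarded directions contribute $\mathbb EN(t)$. So $\mathcal E(r)\le\mathbb EN(t)+CPt$. By Proposition 1,
$$\int_\varepsilon^1\mathcal E(r)\frac{dr}r\le2\int_{\sqrt\varepsilon}^1\big(\mathbb EN(t)+CPt\big)\frac{dt}t\le CP.$$
To finish, drop the nonnegative integrand on $[1,\pi/2]$. Then use $\cot r\le1/r$ and $\int_\varepsilon^1\cot r\,dr\ge\log(1/\varepsilon)-1$. ∎

In the next lemma, we write $W_{L+1}=a^\top$ and $z_{L+1}=f$.

**Lemma 7.** *Suppose that two networks satisfy $\|W_m\|,\|W_m'\|\le K$, $\|W_m-W_m'\|\le\varepsilon$ and $\|E_xz_m-E_xz_m'\|_\infty\le\varepsilon$ for all $m\le L+1$. Then $\|f-f'\|_2\le C\varepsilon$.*

*Proof.* Let $J^{mk}=\partial z_m/\partial h_k$ for $k<m$. We first show that, for all $i$ and $p\ge2$,
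$$\sum_j\|J^{mk}_{ij}\|_p^2\le C_p.\tag{9}$$
We induct on $m-k$. We have $\sum_j(E_xJ_{ij}^{mk})^2\le C$, and
$$\nabla J^{mk}_{ij}=\sum_{k<n<m}\sum_tJ^{mn}_{it}\,\sigma''(z_{n,t})\,J^{nk}_{tj}\,\nabla z_{n,t}.$$
Since $z_n$ is $C$-Lipschitz, the Minkowski and Hölder inequalities give
$$\big\||\nabla J_{ij}^{mk}|\big\|_p^2\le C\sum_{n,t}\|J_{it}^{mn}\|_{2p}^2\|J_{tj}^{nk}\|_{2p}^2.$$
Sum over $j$, apply the inductive hypothesis twice, and use (1). This proves (9).

Next we show $\|z_{m,i}-z'_{m,i}\|_p\le C_p\varepsilon$ for all $i$ and $p$, by induction on $m$. Telescoping the product of layer Jacobians gives
$$J^{m0}-J'^{m0}=\sum_{0<n<m}J^{mn}\operatorname{diag}(s_n-s_n')\,J'^{n0}+O(\varepsilon)$$
in operator norm. Therefore
$$\big\||\nabla(z_{m,i}-z_{m,i}')|\big\|_p^2\le C\varepsilon^2+C\sum_{n,t}\|J_{it}^{mn}\|_{2p}^2\|z_{n,t}-z'_{n,t}\|_{2p}^2\le C_p\varepsilon^2.$$
Inequality (1) and the assumption on the means complete the induction. ∎

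*Proof of Theorem 2.* We may assume $K\ge R+3$.

**A net of nearly minimal size.** A network is specified by its weights and its means $E_xz_m$, since these determine the biases recursively. On $\mathcal N(K)$, the means have entries of size at most $C\sqrt d$. Let $\mathcal C$ contain the zero network and all networks built as follows. Each weight matrix and the head lie in fixed $\varepsilon$-nets of the corresponding balls of radius $K$. The means have entries in $\varepsilon\mathbb Z\cap[-C\sqrt d,C\sqrt d]$. By the volume bound for nets, for large $d$,
$$\log|\mathcal C|\le P\log(3K/\varepsilon)+O(d\log(d/\varepsilon))\le P\log(1/\varepsilon)+CP.$$
By Lemma 7, every network in $\mathcal N(K)$ has a representative in $\mathcal C$ whose weights are within $\varepsilon$ and whose function is within $C_1\varepsilon$.

**The list.** Let $\Lambda(\theta)=\{\hat\theta\in\mathcal C:\|f_{\hat\theta}-f_\theta\|_2\le(C_1+1)\varepsilon\}$. This set has the required covering property. It can be empty only if $\theta\notin\mathcal N(K)$, and in that case we put the zero network in it.

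Draw $\hat\theta$ uniformly from $\Lambda(\theta)$. For large $d$, we have $\mathbb E\|f_{\hat\theta}-f_\theta\|_2^2\le C\varepsilon^2$. Lemma 6 gives
$$P\log(1/\varepsilon)-CP\le I(\theta;\hat\theta)\le\log|\mathcal C|-\mathbb E\log|\Lambda(\theta)|.$$
The terms $P\log(1/\varepsilon)$ cancel, which proves the theorem. ∎

### A.4 Proof of Theorem 1

Call a matrix *restricted* if it has at least $\alpha d^2$ zero entries or has rank at most $(1-\alpha)d$. Let $\varepsilon=c_0\tau$, with $c_0$ chosen at the end.

**A common form for both shifts.** Under an input shift, absorb $A$ into the first layer of the tuned network. Whp the resulting network lies in $\mathcal N(K')$, where $K'=K(R+3)$. Its first layer differs from $W_1A$ by a matrix of rank at most $(1-\alpha)d$.

So in both cases it suffices to exclude a network $\theta'\in\mathcal N(K')$ with $\|f_{\theta'}-f_\theta\|_2\le\varepsilon$ and $W'_\ell-W^0$ restricted. Here $W^0$ is $W_\ell^{\rm src}$ or $W_1A$. If such a network exists, Theorem 2 gives $\hat\theta\in\Lambda(\theta)$ for which $X=W^0-\hat W_\ell$ is within $\varepsilon$ of a restricted matrix $U$ in operator norm.

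Transpose $X$ in the hidden case. For fixed $\theta$ and $\hat\theta$, we then have $X=X_0+\tau BZ/\sqrt d$, where $X_0$ is fixed and $B$ is $\Pi$ or $W_1$. By (4) and (5), whp $B$ has at most $\alpha d/16$ singular values below some constant $c_1>0$. By Markov's inequality, $|\Lambda(\theta)|\le e^{CP}$ with probability at least $1-\gamma/2$. Fix a $\theta$ with both properties, and fix $\hat\theta\in\Lambda(\theta)$.

We use the following small-ball bound. Suppose that the covariance of a Gaussian vector $V$ has at least $cd^2$ eigenvalues of size at least $c_1^2\tau^2/d$. Projecting onto those directions, and multiplying the maximal density by the volume of a ball, gives
$$\Pr\big(|V|\le C\varepsilon\sqrt d\big)\le(C'\varepsilon/\tau)^{cd^2}.\tag{10}$$

**Sparse updates.** Fix $\lceil\alpha d^2\rceil$ positions. If $U$ vanishes on them, the corresponding entries of $X$ have norm at most $\|X-U\|_F\le\varepsilon\sqrt d$. By interlacing, their covariance has at least $\alpha d^2/2$ eigenvalues of size at least $c_1^2\tau^2/d$. So (10) applies. There are at most $2^{d^2}$ sets of positions.

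**Low-rank updates.** Let $k=\lceil\alpha d\rceil$, and let $Y$ be a $d\times k$ matrix with orthonormal columns in $\ker U$. The restricted invertibility theorem (Spielman and Srivastava, 2012) states that any $d\times k$ matrix with orthonormal columns has a set $J$ of $m=\lfloor k/4\rfloor$ rows whose smallest singular value is at least $\frac12\sqrt{k/d}$.

Put $Y'=YY_J^+$, where $Y_J^+$ is the pseudoinverse of those rows. Then $UY'=0$ and $\|Y'\|\le2/\sqrt\alpha$, and the rows of $Y'$ indexed by $J$ form the identity. Choose a matrix $Q$ with $m$ orthonormal rows that annihilates the columns of $X$ outside $J$ and depends only on those columns. Writing $X_J$ for the remaining columns,
$$\|QX_J\|_F=\|QXY'\|_F=\|Q(X-U)Y'\|_F\le C\varepsilon\sqrt d.$$
Now fix $J$ and condition on the columns outside it. The matrix $QX_J$ has $m$ independent Gaussian columns, each with covariance $\tau^2QBB^\top Q^\top/d$. This covariance has at least $m-\alpha d/16\ge\alpha d/8$ eigenvalues of size at least $c_1^2\tau^2/d$. So (10) applies. There are at most $2^d$ sets $J$.

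**Union bound.** The total failure probability over $Z$ is at most $e^{CP}(2^{d^2}+2^d)(C'c_0)^{cd^2}$. None of the constants depends on $c_0$. For small enough $c_0$, this probability tends to zero. ∎

### A.5 Proof of Theorem 3

Let $r=f_{\rm trg}-f_\theta$ and $w=(\rho/d)(\tau_\ell Z_\ell\Pi_{\ell-1})_\ell\in\mathbb R^P$. Then
$$\Phi w=\frac\rho{\sqrt d}\sum_\ell\tau_\ell\,\delta_\ell^\top Z_\ell h_{\ell-1}^\perp,\qquad\mathbb E\|r-\Phi w\|_2^2\le C\tau^4,\qquad\mathbb E(\Phi w)^4\le C\tau^4.\tag{11}$$
For the middle bound, shift the layers one at a time from the top. At each step, $\Pi_{\ell-1}$ depends only on layers that have not yet changed. So the step preserves the smoothed law, and Lemma 5 applies. Its first bound linearizes the step. Its second bound lets us evaluate the gradient at the source, at a cost of $C\tau^4$, because $Z_\ell$ is independent of the earlier steps. The last bound in (11) follows from (3).

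**(a) The score is accurate.** Restrict to the whp event that $\theta\in\mathcal N(R+3)$, that $\det(\Sigma+\lambda_dI)\ge c^d$, and that $|E_x\delta_\ell|\ge c$ for all $\ell$ (Lemmas 3 and 4).

Let $\psi(t)=\int_0^te^{-s^2/2}ds$. Given both networks, $\xi_i$ has mean $m=(\Sigma+\lambda I)^{-1}E_xH\psi(r)$. The function $\psi$ is 1-Lipschitz and satisfies $|\psi(t)-t|\le t^2$. So (11) gives $\mathbb E\|\psi(r)-\Phi w\|_2^2\le C\tau^4$.

Split $\delta_\ell$ into its mean and $\tilde\delta_\ell$. This gives $\Phi w=q\cdot H+r_2$, where
$$q_\ell=\frac{\rho\tau_\ell}{\sqrt d}\,\Pi_{\ell-1}Z_\ell^\top E_x\delta_\ell,\qquad r_2=\frac\rho{\sqrt d}\sum_\ell\tau_\ell\,\tilde\delta_\ell^\top Z_\ell h_{\ell-1}^\perp.$$
Since $\tilde\delta_\ell$ is centered, Lemma 1 gives
$$E_Z|E_xHr_2|^2\le\frac{\tau^2}d\sum_{\ell,i,j,k}\big(E_x\,\tilde\delta_{\ell,i}\,[h^\perp_{\ell-1,j}H_k]\big)^2\le\frac{C\tau^2}d.$$
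The vector $q$ is Gaussian with covariance at most $C\tau^2I/d$. By (4), for small $\lambda$ and large $d$, the matrix $\Sigma$ has at most $Cd/\log(1/\lambda)$ eigenvalues below $\sqrt\lambda$. Hence $E_Z|\lambda(\Sigma+\lambda I)^{-1}q|^2\le C\tau^2/\log(1/\lambda)$. The map $Y\mapsto(\Sigma+\lambda I)^{-1}E_xHY$ has norm at most $\lambda^{-1/2}$. Combining these bounds, on our event,
$$\mathbb E|m-q|^2\le C\tau^2\Big(\frac1{\log(1/\lambda)}+\frac1{\lambda^2d}+\frac{\tau^2}\lambda\Big).$$
Choosing $\lambda$ first, and then $\tau_0$ and $d_0$, makes this an arbitrarily small multiple of $\tau^2$. Moreover, $|q_\ell|^2=(1+o(1))\rho^2\tau_\ell^2|E_x\delta_\ell|^2$ whp.

Given both networks, $|E_x\delta_\ell|^2S_\ell$ is a U-statistic with mean $|m_\ell|^2$. The second-moment matrix of $\xi_i$ has dimension $Ld$ and norm at most $1/\lambda$. So the variance of this statistic is at most
$$\frac{4|m|^2}{\lambda n}+\frac{2Ld}{\lambda^2n(n-1)}.$$
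When $|m|^2\le C\tau^2$ and $C_0$ is large, this is an arbitrarily small multiple of $\tau^4$. The inequalities of Markov and Chebyshev give (a).

**(b) Fewer labels cannot detect the shift.** By (11) and Pinsker's inequality, replacing $r$ by $\Phi w$ changes the law by at most $C\sqrt{n\tau^4}$ in total variation. After this replacement, given the source and the inputs, the residuals $y_i-f_\theta(x_i)$ have law $N(0,I+\mathcal K)$, where
$$\mathcal K_{ij}=\frac{\rho^2}d\sum_\ell\tau_\ell^2\,\big(\delta_\ell(x_i)\cdot\delta_\ell(x_j)\big)\big(h^\perp_{\ell-1}(x_i)\cdot h_{\ell-1}^\perp(x_j)\big).$$
Its Kullback–Leibler divergence from $N(0,I)$ is at most $\|\mathcal K\|_F^2/4$. The vectors $h^\perp_{\ell-1}$ are centered with bounded covariance, so $\mathbb E\|\mathcal K\|_F^2\le C\tau^4(n+n^2/d)$. Pinsker's inequality gives (b).

**(c) Repair needs many more labels.** Let $D=(F+\lambda'I)^{-1}\Phi^*$ for a small constant $\lambda'$, so that $\|D\|^2\le1/\lambda'$. Proposition 1 gives $\mathbb EN(\sqrt{\lambda'})\le CP/\log(1/\lambda')$. Given the source, $w$ is Gaussian with covariance at most $\tau^2I/d^2$. Together with (11), this yields
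$$\mathbb E|D(\hat f-f_\theta)-w|^2\le\frac{C\tau^2}{\log(1/\lambda')}+\frac C{\lambda'}\Big(\mathbb E\|\hat f-f_{\rm trg}\|_2^2+\tau^4\Big).$$
Suppose that $\mathbb E\|\hat f-f_{\rm trg}\|_2^2<c\tau^2$. Choose $\lambda'$ first, and then $c$ and $\tau_0$, so that the right side is at most $\rho^2\tau^2/8$.

Take a layer with $\tau_\ell=\tau$. We have then estimated $Z_\ell\Pi_{\ell-1}$, a standard Gaussian in $d(d-1)$ dimensions, with mean squared error at most $d(d-1)/4$. By the Gaussian rate-distortion bound, the data carry at least $d(d-1)\log2$ nats about $(Z_\ell)$ given the source. On the other hand, comparison with the no-shift law bounds this information by $\frac n2\mathbb E\|r\|_2^2\le Cn\tau^2$. These bounds are incompatible when $n\le cd^2/\tau^2$ and $c$ is small. ∎
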